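# Online Schrödinger Bridge Matching Can Diverge under Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Schrödinger Bridge (SB) between two unpaired datasets can be learned by self-play: a forward and a backward diffusion model are each regressed on bridges built from the other's samples. The online version, α-DSBM, takes one parameter gradient step at a time and is motivated by a convergent non-parametric scheme. We show that this convergence does not carry over, even with exact gradients and exact simulation.

Take any marginals with finite fourth moments, any model with bounded parameter gradients, and any non-stationary initial drift of linear growth. One additional linear parameter, whose feature is arbitrarily small on an arbitrarily large ball, makes α-DSBM diverge exponentially for all small constant stepsizes. For Gaussian marginals, this happens in a linear model that contains the SB and has no other equilibrium. For bounded marginals with a non-constant target, linear models containing the SB can imitate any continuous dynamics on a compact set of $d$ parameters.

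We also prove that the linearised update at the SB is symmetric and attracting. For bounded or Gaussian marginals, this gives local convergence in every linear model with bounded features that contains the SB. The radius depends on the model only through the bound on its features.

## 1 Introduction

Unpaired data translation asks for a coupling of two distributions that are observed separately. The Schrödinger Bridge selects the coupling given by entropic optimal transport and realises it as a diffusion (Léonard, 2014). Iterative Markovian Fitting (IMF) computes it by alternating two projections (Peluchetti, 2023; Shi et al., 2023). Its implementation, Diffusion Schrödinger Bridge Matching (DSBM), solves a full regression problem at each iteration.

De Bortoli et al. (2024) removed this inner loop. They prove that a relaxed scheme, α-IMF, converges to the SB, and that it is a functional gradient step in a metric which changes with the iterate. Their practical algorithm, α-DSBM, takes a gradient step in parameter space instead. They connect the two by showing that the parametric step is a descent direction for the current regression loss. That loss moves with the model, so this leaves open whether α-DSBM converges, even when the model can represent the SB exactly.

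In this paper, we show that α-DSBM can fail globally but converges locally. Except in Theorem 4.3(c), our results concern the population updates of De Bortoli et al. (2024, Section 4).

- **Divergence (Section 3.1).** Suppose the marginals have finite fourth moments and the model has bounded parameter gradients. From any non-stationary initial drift of linear growth, one extra parameter suffices to send the generated samples to infinity. For Gaussian marginals, this remains so for a model that contains the SB, approximates every drift, and starts arbitrarily close to the SB.
- **Arbitrary dynamics (Section 3.2).** Suppose the marginals are bounded and $\pi_1$ is not a point mass. Linear models with $d$ parameters that contain the SB can then reproduce any continuous update rule on a compact set, to any accuracy. They can have spurious attractors and, for $d\ge2$, cycle forever.
- **Local convergence (Section 4).** The linearised update at the SB is a symmetric positive definite form. For bounded or Gaussian marginals it has a spectral gap independent of the model. This yields a convergence radius and a summable bound on the Kullback–Leibler (KL) errors for linear models with bounded features that contain the SB.

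**Notation.** We fix $\varepsilon>0$ and probability measures $\pi_0,\pi_1$ on $\mathbb R^d$ with finite second moments. Gaussian marginals are always non-degenerate. The sign $\sigma=+$ denotes the forward direction and $\sigma=-$ the backward one. A *drift pair* $v=(v^+,v^-)$ consists of two Borel maps $[0,1)\times\mathbb R^d\to\mathbb R^d$. We write $\|v\|_\infty=\sup_{\sigma,t,x}|v^\sigma_t(x)|$. The pair has *linear growth* if $|v^\sigma_t(x)|\le\Lambda(1+|x|)$ for some $\Lambda$.

## 2 Schrödinger Bridge and α-DSBM

**The bridge.** The entropic optimal coupling has the form
$$\Pi^\star(dx,dy)=\exp\big(f_0(x)+f_1(y)-|x-y|^2/(2\varepsilon)\big)\,\pi_0(dx)\pi_1(dy).$$
The potentials are finite, and they are bounded when the marginals are bounded (Nutz, 2021). The SB $\mathbb P^\star$ joins the endpoints of $\Pi^\star$ by Brownian bridges of variance $\varepsilon$. It is Markov, with forward drift
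$$v^{\star,+}_t(x)=\big(\mathbb E_{\mathbb P^\star}[X_1\mid X_t=x]-x\big)/(1-t).$$
The backward drift $v^{\star,-}$ is given by the same formula for the reversed path.

**Self-play.** A drift pair $\bar v$ defines two diffusions, each running in its own time:
$$dX^\sigma_t=\bar v^\sigma_t(X^\sigma_t)\,dt+\sqrt\varepsilon\,dB^\sigma_t,\qquad X^+_0\sim\pi_0,\quad X^-_0\sim\pi_1. \tag{1}$$
Under linear growth, (1) has a unique weak solution (Karatzas and Shreve, 1991, Section 5.3). For bounded perturbations of $v^\star$, we use the solution obtained from $\mathbb P^\star$ by Girsanov's theorem. Let $\mathbb P^+$ and $\mathbb P^-$ be the laws of $(X^+_t)$ and $(X^-_{1-t})$.

Direction $\sigma$ is trained on the endpoints produced by direction $-\sigma$. With an independent $G\sim\mathcal N(0,\mathrm{Id})$, its input and target are
$$Z^\sigma_t=(1-t)X_1^{-\sigma}+tX_0^{-\sigma}+\sqrt{\varepsilon t(1-t)}\,G,\qquad U^\sigma_t=\frac{X_0^{-\sigma}-Z^\sigma_t}{1-t}. \tag{2}$$

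**Definition 2.1 (Residual functional).** With samples generated by $\bar v$, set
$$F(v,\bar v;\phi)=\sum_\sigma\int_0^1\mathbb E\big[\phi^\sigma_t(Z^\sigma_t)\cdot\big(U^\sigma_t-v^\sigma_t(Z^\sigma_t)\big)\big]\,dt,\qquad F(v;\phi)=F(v,v;\phi).$$
We call $v$ *stationary* if $F(v;\phi)=0$ for all bounded $\phi$.

**Parametric updates.** A *model* is a family $(v_\theta)$, differentiable in a parameter $\theta$ that ranges over a Hilbert space. It is *linear* if $\theta\mapsto v_\theta$ is affine. Define the vector $\mathbf F(\theta,\bar\theta)$ by $\langle\mathbf F(\theta,\bar\theta),u\rangle=F(v_\theta,v_{\bar\theta};\mathrm D_\theta v_\theta u)$. Up to a factor 2, this is the negative gradient of the bidirectional bridge matching loss, with a stop-gradient on the sampler $\bar\theta$. The α-DSBM iteration is
$$\theta_{n+1}=\theta_n+\alpha_n\mathbf F(\theta_n,\theta_n). \tag{3}$$

## 3 Global behaviour of the parametric updates

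### 3.1 Divergence

**Theorem 3.1 (One parameter destroys convergence).** *Let $\pi_0,\pi_1$ have finite fourth moments. Let $(v_\theta)$ satisfy $\|\mathrm D_\theta v^\sigma_{\theta,t}(x)\|_{\mathrm{op}}\le\kappa$ for all $\theta,\sigma,t,x$. Assume that $v_{\theta_0}$ has linear growth and is not stationary. Then there is $\bar\alpha>0$ such that, for every $\varrho>0$, there are a smooth bounded pair $\phi$ and constants $c,C>0$ with the following properties.*

1. *$|\phi^\sigma_t(x)|\le\varrho$ whenever $|x|\le1/\varrho$.*
2. *Run (3) on the model $v_\theta+\vartheta\phi$ from $(\theta,\vartheta)=(\theta_0,0)$, with any stepsizes $\alpha_n\in(0,\bar\alpha]$. Then the outputs of the $n$th iterate satisfy*
$$|\mathbb E X_1^\sigma|\ \ge\ \tfrac34\prod_{k<n}(1+c\alpha_k)-C,\qquad\sigma=\pm.$$

Both outputs therefore escape to infinity whenever $\sum_n\alpha_n=\infty$, and they do so exponentially fast for a constant stepsize. All the original parameters are trained throughout. If $v_{\theta_0}$ is the exact pretrained drift, then $(\theta_0,0)$ still minimises the pretraining loss.

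**Mechanism.** Informally, suppose that a parameter $a$ pushes backward samples to the left at speed $a$. Suppose it also pushes forward samples to the right, at a speed that rises to $Ma$ far from the data, with $M\gg1$. The backward model is trained on segments returning from the far right, so its regression asks for a much larger $a$. The forward model is trained on the left, where its fast part is absent, so its loss does not resist. The proof also has to start this loop from an arbitrary initial drift and stop the other parameters from compensating.

**Expressive models.** The failure is not caused by a lack of capacity or by competing equilibria.

**Proposition 3.2 (Stationary drifts).** *For Gaussian marginals, a drift pair of linear growth is stationary if and only if it equals $v^\star$ almost everywhere.*

Let $\mathsf H$ be the reproducing kernel Hilbert space of a Gaussian kernel in $(t,x)$, with one copy per coordinate and direction. It is dense among continuous pairs vanishing at infinity.

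**Corollary 3.3 (Divergence in a universal model).** *Let the marginals be Gaussian and let $w_0\in\mathsf H\setminus\{0\}$. There is a smooth bounded $\phi$ such that, in the linear model $v^\star+w+\vartheta\phi$, every equilibrium of (3) represents the SB, and yet (3) started from $(w_0,0)$ diverges exponentially for every sufficiently small constant stepsize.*

Here $w_0$ may fit the pretraining loss arbitrarily well, or it may be arbitrarily small.

### 3.2 Arbitrary dynamics

For bounded data, the exact drift is singular at $t=1$, and it is natural to parameterise the endpoint predictor $D_t(x)=x+(1-t)v_t(x)$. Such models can fail too.

When $D$ is bounded, (1) has a unique weak solution on $[0,1)$, with bounded paths. If a path has no limit as $t\uparrow1$, we take any measurably chosen limit point as its endpoint. The next result holds for every such choice.

**Theorem 3.4 (Arbitrary update rules).** *Let $\pi_0,\pi_1$ have bounded supports, with $\pi_1$ not a point mass. Let $K\subset\mathbb R^d$ be compact and $T:K\to\mathbb R^d$ continuous. There is $c>0$ such that, for every $\varrho>0$, some linear model with parameter $\theta\in\mathbb R^d$ has the following properties.*

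1. *It contains $v^\star$, and each of its endpoint predictors is bounded.*
2. *For all $\theta\in\mathbb R^d$ and $\bar\theta\in K$,*
$$\big|\mathbf F(\theta,\bar\theta)-c\,(T(\bar\theta)-\theta)\big|\le\varrho\,(1+|\theta|).$$
3. *For each parameter in $K$, both outputs have norm at least $1/\varrho$ with probability at least $1-\varrho$.*

On $K$, α-DSBM thus follows the arbitrary vector field $c(T-\mathrm{id})$, up to a uniformly small error. If $K$ is a ball and $T$ maps it to its centre, we obtain an attracting region in which neither marginal is matched.

For $d\ge2$, write $\theta=(\theta',\theta'')\in\mathbb C\times\mathbb R^{d-2}$ and take
$$T(\theta)-\theta=\big((1-|\theta'|^2+\mathrm i)\theta',\,-\theta''\big)$$
on the set $K$ where $\tfrac12\le|\theta'|\le\tfrac32$ and $|\theta''|\le1$. This field points strictly into $K$ and has angular speed one. For small $\varrho$ and small constant $\alpha$, the iterates therefore stay in $K$ and turn forever.

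Solving each regression exactly does not help, since the zero of $\mathbf F(\cdot,\bar\theta)$ lies within $O(\varrho)$ of $T(\bar\theta)$.

## 4 Stability near the Schrödinger Bridge

In off-policy temporal difference learning, the exact solution can itself be unstable (Baird, 1995). We now show that α-DSBM has no such local instability.

**Linearisation.** Under $\mathbb P^\star$, write $X^+_t=X_t$ and $X^-_t=X_{1-t}$, and let $W^\sigma$ be the Brownian motion driving $X^\sigma$. For a bounded pair $h$, put
$$I^\sigma(h)=\int_0^1h^\sigma_t(X^\sigma_t)\cdot dW^\sigma_t,\qquad\|h^\sigma\|=\|I^\sigma(h)\|_2,\qquad\|h\|^2=\|h^+\|^2+\|h^-\|^2,$$
where $\|\cdot\|_2$ is the norm of $\mathrm L^2(\mathbb P^\star)$. Let $\mathsf C=\mathbb E[\,\cdot\mid X_0,X_1]$ and define
$$\mathcal H(h,\phi)=\sum_\sigma\mathbb E\big[I^\sigma(h)I^\sigma(\phi)-\mathsf CI^{-\sigma}(h)\,\mathsf CI^\sigma(\phi)\big].$$
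This form is symmetric and is bounded by $2\|h\|\|\phi\|$. Writing $I^\sigma=I^\sigma(h)$, we have
$$\mathcal H(h,h)=\|I^+-\mathsf CI^+\|_2^2+\|I^--\mathsf CI^-\|_2^2+\|\mathsf CI^+-\mathsf CI^-\|_2^2. \tag{4}$$
The first two terms measure how far each model is from having Brownian bridges. The third measures how far the two couplings are from each other.

**Proposition 4.1 (Symmetric linearisation).** *If $\|h\|_\infty\le r\sqrt\varepsilon$ with $r\le1/2$, then for every bounded $\phi$,*
$$|F(v^\star+h;\phi)+\mathcal H(h,\phi)|\le4r\|h\|\|\phi\|.$$

**Proposition 4.2 (Spectral gap).** *We have $\mathcal H(h,h)>0$ whenever $\|h\|>0$. If both marginals are bounded, or both are Gaussian, there is $\gamma\in(0,1]$, depending only on $\pi_0,\pi_1,\varepsilon$, such that $\mathcal H(h,h)\ge\gamma\|h\|^2$ for all bounded $h$.*

**Convergence.** We measure the error by
$$\mathcal K(\theta)=\mathrm{KL}(\mathbb P^\star|\mathbb P^+_\theta)+\mathrm{KL}(\mathbb P^\star|\mathbb P^-_\theta)=\|v_\theta-v^\star\|^2/(2\varepsilon).$$

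**Theorem 4.3 (Local convergence of α-DSBM).**

*(a) Let $\theta\in\mathbb R^p$ and $v_{\theta^\star}=v^\star$. Assume that the first two $\theta$-derivatives of $v_\theta$ are bounded near $\theta^\star$, uniformly in $(t,x)$, and that $\|\mathrm D_\theta v_{\theta^\star}u\|>0$ for $u\ne0$. For every sufficiently small constant stepsize, (3) converges geometrically to $\theta^\star$ from a neighbourhood of $\theta^\star$.*

*In (b) and (c), the marginals are both bounded or both Gaussian. The model is linear, of any dimension, with $\|\mathrm D_\theta v\|_{\mathrm{op}}\le\kappa$. The stepsize is a constant $\alpha\le\gamma/(36\kappa^2)$.*

*(b) If $v_{\theta^\star}=v^\star$ and $\kappa|\theta_0-\theta^\star|\le\gamma\sqrt\varepsilon/8$, then*
$$\sum_{n\ge0}\mathcal K(\theta_n)\le\frac{|\theta_0-\theta^\star|^2}{\alpha\gamma\varepsilon}.$$

*(c) The model need not contain $v^\star$. Let $\Theta\ni\theta_0$ be a closed convex set on which $\|v_\theta-v^\star\|_\infty\le\gamma\sqrt\varepsilon/8$. Add to $\mathbf F$ a conditionally centred noise of second moment at most $s^2$, and project each iterate onto $\Theta$. Then for all $\theta^\circ\in\Theta$,*
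$$\frac1N\sum_{n<N}\mathbb E\,\mathcal K(\theta_n)\le\frac{144}{\gamma^2}\mathcal K(\theta^\circ)+\frac{2|\theta_0-\theta^\circ|^2}{\alpha\gamma\varepsilon N}+\frac{2\alpha s^2}{\gamma\varepsilon}.$$

Part (b) involves neither the number of parameters nor the conditioning of the features. By Corollary 3.3, its radius condition cannot be replaced by smallness of $\|v_{\theta_0}-v^\star\|_\infty$ or of $\mathcal K(\theta_0)$.

## 5 Related work

**Convergence of bridge matching.** Peluchetti (2023) and Shi et al. (2023) prove convergence of IMF, and De Bortoli et al. (2024) extend it to α-IMF. Exponential rates are known for large time horizons under log-concavity conditions (Gentiloni Silveri et al., 2025) and on finite spaces (Sokolov and Korotin, 2025). Kholkin et al. (2024) interpret the bidirectional procedure as combining IMF with proportional fitting, and study its convergence for Gaussian and bounded marginals. The proof of Proposition 3.2 is in the same spirit.

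These guarantees concern exact projections. Related simultaneous forward-backward schemes appear in Peluchetti (2024) and Häggbom et al. (2026). We know of no published divergence example for (3).

**Bootstrapping with function approximation.** De Bortoli et al. (2024, Appendix H.2) point out the analogy with self-play in reinforcement learning. There, the combination of bootstrapping, off-policy data and function approximation is called the deadly triad (Sutton and Barto, 2018). Our feedback loop adapts the idea behind the examples of Baird (1995) and Tsitsiklis and Van Roy (1996). Their instability is linear, whereas Section 4 shows that ours has to be nonlinear.

The symmetry of $\mathcal H$ parallels the gradient structure of temporal difference learning for reversible chains (Ollivier, 2018). Given Propositions 4.1 and 4.2, the recursion behind Theorem 4.3 follows Tsitsiklis and Van Roy (1997) and Bhandari et al. (2018). Shen et al. (2026) study stop-gradient training with an application to flow maps.

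## 6 Discussion

The convergence of α-IMF does not survive the passage to parameter gradients. A descent direction, a universal model and a unique stationary drift are together insufficient. What survives is a local guarantee, controlled by parameter distance and by the size of the features everywhere, including far from the data.

Our counterexamples use designed features, and we do not claim that standard architectures diverge. The bounded gradient assumption covers bounded kernels and fixed bounded features, but not unnormalised ReLU networks. In Theorem 3.1, the initial escape is driven by rare trajectories, which a minibatch may take very long to see. In Theorem 3.4, the set $K$ need not contain the pretrained parameter. We do not analyse Adam or time discretisation. Finding a natural class of architectures for which α-DSBM converges globally remains open.

## A Appendix organisation

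Appendix B proves the results of Section 3.1, Appendix C proves Theorem 3.4, and Appendix D proves the results of Section 4. The three appendices are independent.

## B Divergence

### B.1 A feature with positive feedback

**Lemma B.1 (Robust feedback).** *Let $\pi_0,\pi_1$ have finite fourth moments, and let $v^0$ be a non-stationary pair of linear growth. There are $c_1,\delta,C_1>0$ with the following property. Take any $A\ge1$, then any sufficiently small $a_\circ>0$, then any sufficiently large $R$. There is a smooth bounded $\phi$, with $|\phi^\sigma_t(x)|\le C_1$ for $|x|\le R$, such that every*
$$v=v^0+a\phi+h,\qquad a\ge0,\quad\|h\|_\infty\le\delta(1+a),$$
*satisfies*
$$F(v;\phi)\ge c_1(1+a), \tag{5}$$
$$\sum_\sigma\int_0^1\mathbb E|U^\sigma_t-v^\sigma_t(Z^\sigma_t)|\,dt\le C_1\mathbf 1_{\{a\le a_\circ\}}+\frac{C_1}AF(v;\phi), \tag{6}$$
$$|\mathbb EX^\sigma_1|\ge\tfrac34a-C_1. \tag{7}$$

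*Proof.* **Step 0: construction.** Let $\Lambda\ge1$ be a growth constant for $v^0$ and put $\tau=\exp(-\Lambda)/(8\Lambda)$. Fix a smooth $\chi\ge0$ supported in $[1-\tau,1-\tau/2]$, with $\int\chi=1$.

The functional $F(v^0;\cdot)$ is a non-zero finite vector measure. Hence $F(v^0;g)>0$ for some smooth $g$ with $\|g\|_\infty\le1$. Choose a unit vector $\mathbf e$ with $F(v^0;(\chi\mathbf e,-\chi\mathbf e))\ge0$, changing its sign if necessary. For a positive $\eta\le\exp(-\Lambda)/16$ to be fixed in Step 2, set
$$b=(\chi\mathbf e,-\chi\mathbf e)+\eta g,\qquad c_0=F(v^0;b)>0.$$

Let $\psi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $S>0$, put $\omega(s)=\psi(s/R)\,S^2s^2/(S^2+s^2)$. This function is non-decreasing and bounded. It satisfies $\omega(s)\le s^2\mathbf 1_{\{s>R\}}$, and $\omega(s)\ge\frac12\min(s^2,S^2)$ for $s\ge2R$. Define
$$\phi=b+q+p,\qquad q=\big(\chi(t)\,\omega(x\cdot\mathbf e)\,\mathbf e,\ 0\big),\qquad p=\big(0,\ -A\chi(t)\,\psi(x\cdot\mathbf e/R)\,\mathbf e\big).$$
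On $\{|x|\le R\}$ we have $\phi=b$. We will take $\delta\le\eta$.

Realise $X^+,X^-,G$ independently, and let
$$\Xi=1+|G|+\sum_\sigma\Big(|X_0^\sigma|+\sup_t|B^\sigma_t|\Big).$$
Its law does not depend on the drift, and $\mathbb E\Xi^4<\infty$. Constants $C$ depend only on $d,\varepsilon,\Lambda,\chi,\pi_0,\pi_1$. We write $o_R$ for non-negative quantities that depend only on these data and on $R$, and that tend to zero as $R\to\infty$.

**Step 1: pathwise estimates.** The displacements produced by $a(\phi-\eta g)$ have lengths
$$J^+_t=a\int_0^t\chi(s)\big(1+\omega(X^+_s\cdot\mathbf e)\big)ds,\qquad J^-_t=a\int_0^t\chi(s)\big(1+A\psi(X^-_s\cdot\mathbf e/R)\big)ds.$$
Write $J^\sigma=J^\sigma_1\ge a$ and $\mathcal J=\mathbb EJ^+$. Note that $J^-\le2Aa$.

Each $J^\sigma_t$ is non-decreasing and vanishes before time $1-\tau$, so $\int_0^tJ_s^\sigma ds\le\tau J_t^\sigma$. Thus $E_t=X^\sigma_t-\sigma J^\sigma_t\mathbf e$ satisfies
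$$|E_t|\le C\Xi+2\eta a+\Lambda\tau J^\sigma_t+\Lambda\int_0^t|E_s|\,ds.$$
Grönwall's inequality gives
$$|X^\sigma_t-\sigma J^\sigma_t\mathbf e|\le C\Xi+a/8+J^\sigma_t/8. \tag{8}$$
At $t=1$ the right side is at most $C\Xi+J^\sigma/4$, which proves (7).

Let $N^\sigma_t=U^\sigma_t-v^{0,\sigma}_t(Z^\sigma_t)$. By (2), $U^\sigma_t=X^{-\sigma}_0-X^{-\sigma}_1-\sqrt{\varepsilon t/(1-t)}\,G$. Together with (8), this yields
$$|Z^\sigma_t+\sigma(1-t)J^{-\sigma}\mathbf e|\le\tfrac14(1-t)J^{-\sigma}+C\Xi, \tag{9}$$
$$|N^\sigma_t|\le C\big(J^{-\sigma}+\Xi\,(1-t)^{-1/2}\big). \tag{10}$$
For $t\in\operatorname{supp}\chi$, (9) gives $|v^{0,\sigma}_t(Z^\sigma_t)|\le\frac54\Lambda\tau J^{-\sigma}+C\Xi$. Since $\Lambda\tau\le1/8$, we obtain
$$\sigma\,\mathbf e\cdot N^\sigma_t\ge J^{-\sigma}/2-C\Xi,\qquad t\in\operatorname{supp}\chi. \tag{11}$$
Also, (9) implies $Z^+_t\cdot\mathbf e\le C\Xi$. Hence, whatever the value of $S$,
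$$\omega(Z^+_t\cdot\mathbf e)\le C\Xi^2\mathbf 1_{\{C\Xi>R\}},\qquad|\phi^+_t(Z^+_t)|\le C\Xi^2,\qquad|\phi^-|\le CA. \tag{12}$$
By (10) and (12), the left side of (6) is at most
$$C(1+\mathcal J+Aa). \tag{13}$$

**Step 2: the three parts of $F(v;\phi)$.** For $q$, (11) and (12) give
$$F(v;q)\ge-C(1+a)\,\mathbb E[\Xi^4;\,C\Xi>R]=-(1+a)\,o_R. \tag{14}$$

For $p$, put $\Psi=\int\chi(t)\psi(Z^-_t\cdot\mathbf e/R)\,dt\in[0,1]$. By (11) and (12),
$$F(v;p)\ge A\,\mathbb E[\Psi(J^+/2-C\Xi)]-CA^2a.$$
If $\Psi>0$, then (9) gives $R\le J^++C\Xi$. So either $J^+/4$ exceeds the term $C\Xi$ in the last display, or $\Xi\ge R/C$ for a larger constant $C$. Therefore
$$F(v;p)\ge\tfrac A4\,\mathbb E[\Psi J^+]-A\,o_R-CA^2a. \tag{15}$$
By (9) again, $\Psi=1$ when $J^+>C(R+\Xi)$. It follows that
$$\mathbb E[\Psi J^+]\ge\mathcal J-\mathbb E\min\{J^+,C(R+\Xi)\}. \tag{16}$$

For $b$, put $\Gamma=\sum_\sigma\int b^\sigma_t(Z^\sigma_t)\cdot N^\sigma_t\,dt$. Fix $\eta$ so that $\eta C\le1/2$ for the constant in (10). Then (10)–(12) give
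$$\Gamma\ge-C\Xi,\qquad F(v;b)\ge\mathbb E\Gamma-C(\delta+Aa). \tag{17}$$

**Step 3: small $a$.** Suppose that $a\le1$. Until $X^+\cdot\mathbf e$ reaches $R$, we have $J^+_t\le a$. By (8), this level can be reached only if $C\Xi\ge R$. Outside that event $J^+=a$, so the last expectation in (16) is at most $1+o_R$.

Stop $X^+$ when it reaches this level. Up to that time, its drift differs from $v^{0,+}$ by at most $C(\delta+Aa)$. The same bound holds for the drift of $X^-$ at all times. By Girsanov's theorem and Pinsker's inequality, the laws of $(X^+,X^-,G)$ under $v$ and under $v^0$ are within total variation distance $C(\delta+Aa)+o_R$.

The variable $\Gamma$ is a fixed function of the endpoints and of $G$, and its mean under $v^0$ is $c_0$. Choose $M$ so that its truncation to $[-M,M]$ has mean at least $15c_0/16$ under $v^0$, and so that $\mathbb E(C\Xi-M)_+\le c_0/16$. Then (17) yields
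$$F(v;b)\ge\tfrac78c_0-C(1+M)(\delta+Aa+o_R).$$

We now choose the constants in order.

- Fix $\delta\le\eta$ with $2C(1+M)\delta\le c_0/8$. This choice does not involve $A$.
- Take $a_\circ$ with $Aa_\circ\le\delta$ and $CA^2a_\circ\le c_0/8$.
- Take $R$ so large that the $o_R$ terms in (14), (15) and the last display total at most $c_0/8$, and that the last expectation in (16) is at most $2$.

For every $S$, we conclude that
$$F(v;\phi)\ge c_0/2+\tfrac A4(\mathcal J-2)_+,\qquad0\le a\le a_\circ. \tag{18}$$

**Step 4: large $a$.** We claim that there is $p_0>0$, independent of $S$, $a$ and $h$, such that
$$\mathcal J\ge p_0\,aS^2/8\qquad\text{for all }a\ge a_\circ. \tag{19}$$

Choose $t_1$ with $\int_0^{t_1}\chi=1/2$. Let $k$ be continuous and non-decreasing, equal to $0$ before $1-\tau$ and to a constant $k_1$ after $t_1$. Fix $r_0$ with $\pi_0(|x|\le r_0)>0$. The event
$$|X^+_0|\le r_0,\qquad\sup_t|\sqrt\varepsilon B^+_t-k(t)\mathbf e|\le1$$
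has a probability $p_0>0$ that does not depend on the drift.

On this event, repeat the proof of (8) with $L_t=J^+_t+k(t)$ in place of $J^+_t$. We get
$$|X^+_t-L_t\mathbf e|\le C+a/8+L_t/8,$$
with $C$ independent of $k_1$. Take $k_1\ge\max(8C,4R,32/a_\circ)$. For $t\ge t_1$ we have $L_t\ge k_1+a/2$, and hence $X^+_t\cdot\mathbf e\ge L_t/2\ge2R$. Therefore
$$\dot L_t=\dot J^+_t\ge\tfrac a2\,\chi(t)\min(L_t^2/4,S^2).$$
In the clock $\int\chi\,dt$, the function $L$ is at least $2S$ within time $8/(ak_1)\le1/4$. For at least a further time $1/4$, it then grows at a rate of at least $aS^2/2$. So $J^+\ge aS^2/8$ on the event, which proves (19).

By (14)–(17), $F(v;\phi)\ge A\mathcal J/4-C_{A,R}(1+a)$, where $C_{A,R}$ does not depend on $S$. By (19), we can choose $S$ so large that
$$F(v;\phi)\ge A\mathcal J/8,\qquad\mathcal J\ge A(1+a),\qquad a>a_\circ. \tag{20}$$

**Step 5: conclusion.** Inequalities (18) and (20) give (5) with $c_1=\min(c_0/4,1/8)$. They also bound $1+\mathcal J+Aa$ by $4+4F(v;\phi)/A$ when $a\le a_\circ$, and by $16F(v;\phi)/A$ when $a>a_\circ$. With (13), this gives (6) for a constant $C_1$ independent of $A,a_\circ,R,S$. ∎

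### B.2 Proof of Theorem 3.1

We may assume that $\kappa>0$. Apply Lemma B.1 to $v^0=v_{\theta_0}$, and set
$$\bar\alpha=\frac\delta{2\kappa^2C_1},\qquad\lambda=\frac\varrho{C_1},\qquad A=\max\Big(1,\frac{\kappa^2C_1}{\delta\lambda^2}\Big).$$
Take $a_\circ\le\lambda^2c_1\bar\alpha$ and $R\ge1/\varrho$ admissible for the lemma. The feature of the theorem is $\lambda\phi$, which satisfies property 1.

Write $a_n=\lambda\vartheta_n$, $h_n=v_{\theta_n}-v^0$ and $v_n=v^0+a_n\phi+h_n$. The update of the new coefficient reads
$$a_{n+1}=a_n+\alpha_n\lambda^2F(v_n;\phi).$$
We prove by induction that $a_n\ge0$ and $\|h_n\|_\infty\le\delta(1+a_n)$. This holds at $n=0$. Suppose it holds for all $k\le n$. Then (5) gives
$$1+a_{k+1}\ge(1+c_1\lambda^2\alpha_k)(1+a_k). \tag{21}$$
The bound on $\mathrm D_\theta v$ and (6) give
$$\|h_{k+1}-h_k\|_\infty\le\kappa|\theta_{k+1}-\theta_k|\le\kappa^2C_1\alpha_k\mathbf 1_{\{a_k\le a_\circ\}}+\delta(a_{k+1}-a_k).$$
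By (21), the indices $k\le n$ with $a_k\le a_\circ$ form an initial segment. Their stepsizes sum to at most $\bar\alpha+a_\circ/(c_1\lambda^2)\le2\bar\alpha$. Summing over $k$ gives $\|h_{n+1}\|_\infty\le\delta+\delta a_{n+1}$, which closes the induction. Property 2 now follows from (21) and (7). ∎

### B.3 Proofs of Proposition 3.2 and Corollary 3.3

For Gaussian marginals, $\Pi^\star$ is a non-degenerate Gaussian (Janati et al., 2020). The covariance of $Z^\sigma_t$ is then uniformly invertible, and its covariance with $U^\sigma_t$ is bounded. So $v^\star$ is affine in $x$ with bounded coefficients. It is stationary by its definition as a conditional expectation.

Conversely, let $v$ be stationary with linear growth. Then $v^\sigma_t(Z^\sigma_t)=\mathbb E[U^\sigma_t\mid Z^\sigma_t]$ for almost every $t$. An Itô process with integrable drift and constant diffusion coefficient has the same one-time marginals as a solution of the SDE whose drift is this conditional expectation (Brunick and Shreve, 2013, Corollary 3.7). That solution is unique in law here.

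Let $\mathrm K^\sigma$ be the time-one kernels of (1), and put $\mu^+=\pi_0\mathrm K^+$ and $\mu^-=\pi_1\mathrm K^-$. The mimicking result gives $\mu^-\mathrm K^+=\pi_1$ and $\mu^+\mathrm K^-=\pi_0$. Both kernels have positive densities, so they strictly decrease the total variation distance between distinct measures. If $\mu^-\ne\pi_0$, we would get
$$\mathrm{TV}(\mu^+,\pi_1)<\mathrm{TV}(\pi_0,\mu^-)\le\mathrm{TV}(\mu^+,\pi_1).$$
Hence $\mu^-=\pi_0$ and $\mu^+=\pi_1$.

Let $\hat{\mathbb P}^\sigma$ be the mixture of Brownian bridges with the endpoint law of $\mathbb P^\sigma$. We have shown that $\mathbb P^\sigma$ is the Markovian projection of $\hat{\mathbb P}^{-\sigma}$. The Pythagorean identity (Shi et al., 2023, Lemma 6) and the data processing inequality give
$$\mathrm{KL}(\hat{\mathbb P}^{-\sigma}|\mathbb P^\sigma)+\mathrm{KL}(\mathbb P^\sigma|\mathbb P^\star)=\mathrm{KL}(\hat{\mathbb P}^{-\sigma}|\mathbb P^\star)\le\mathrm{KL}(\mathbb P^{-\sigma}|\mathbb P^\star).$$
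The last term is finite by linear growth. By Girsanov's theorem, the identity is simply the $\mathrm L^2$ decomposition of the drift of $\hat{\mathbb P}^{-\sigma}$ around its conditional expectation.

Summing over $\sigma$ gives $\mathbb P^\sigma=\hat{\mathbb P}^{-\sigma}$. A Markov mixture of Brownian bridges, whose marginals have finite entropy and finite second moments, is the SB between those marginals (Léonard, 2014, Theorem 2.12; De Bortoli et al., 2024, Appendix D.1). Thus $\mathbb P^\sigma=\mathbb P^\star$, and $v=v^\star$ almost everywhere. This proves the proposition.

For the corollary, the model $v^\star+w$ has bounded parameter gradients because the kernel is bounded. The drift $v^\star+w_0$ is not stationary, so Theorem 3.1 applies. At an equilibrium of the enlarged model, the finite measure $F(v;\cdot)$ vanishes on $\mathsf H$, and therefore vanishes by density. The proposition gives $v=v^\star$. ∎

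## C Proof of Theorem 3.4

**Construction.** Take distinct $y,y'\in\operatorname{supp}\pi_1$ and put $\mathbf e=(y-y')/|y-y'|$. After translating the parameter, we may assume that $\theta\cdot\mathbf e\ge1$ on $K$. For $\xi\cdot\mathbf e>0$, write $\hat\xi=\xi/|\xi|$ and
$$m(\xi)=\int\hat\xi\cdot z\,\pi_1(dz)-\min_{z\in\operatorname{supp}\pi_1}\hat\xi\cdot z.$$
This function is continuous, and it is positive because $\hat\xi\cdot y\ne\hat\xi\cdot y'$. Extend $T$ continuously to a compact neighbourhood $K'\subset\{\xi\cdot\mathbf e>0\}$ of $K$.

Choose continuous functions $\chi_0,\dots,\chi_d$ supported in $[1/4,3/4]$ and orthonormal in $\mathrm L^2(dt)$, such that
$$c'=\int\frac{\chi_0(t)}{1-t}\,dt>0,\qquad\int\frac{\chi_i(t)}{1-t}\,dt=0\quad(i\ge1).$$
Put $u_0=cT/(c'm)$, with $c>0$ so small that $|u_0|^2\le c$ on $K'$. Let $u_1,\dots,u_d$ be the columns of $(c\,\mathrm{Id}-u_0u_0^\top)^{1/2}$. Define $w_t(\xi)$ as $\sum_i\chi_i(t)u_i(\xi)$ times a continuous cutoff equal to one on $K$ and supported in $K'$. On $K$, we have
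$$\int w_tw_t^\top dt=c\,\mathrm{Id},\qquad m\int\frac{w_t}{1-t}\,dt=cT. \tag{22}$$

Let $\zeta:\mathbb R\to[0,1]$ be continuous, equal to $0$ below $-2/3$ and to $1$ above $-1/3$. For large $R$, our model is
$$v^\sigma_{\theta,t}(x)=v^{\star,\sigma}_t(x)+\frac{\sigma R}{1-t}\,\zeta\Big(\frac{\sigma\,x\cdot\mathbf e}R-t\Big)\theta+\mathbf 1_{\{\sigma=+\}}\,\hat\xi\,\big(w_t(\xi)\cdot\theta\big),\qquad\xi=\frac{-x}{R(1-t)}.$$
We call the second term the *launch* and the third the *readout*. Let $r_0$ bound both supports. The endpoint predictor $D^\star$ of $v^\star$ is bounded by $r_0$, so property 1 holds. Constants $C$ below are uniform in $\bar\theta\in K$ and in large $R$.

**The samples.** Solving the linear part of (1) gives
$$X^\sigma_t=(1-t)X^\sigma_0+(1-t)\int_0^t\frac{D^\sigma_s(X^\sigma_s)}{(1-s)^2}\,ds+\sqrt\varepsilon\,\beta^\sigma_t, \tag{23}$$
where $\beta^\sigma$ is a standard Brownian bridge. In particular, $|X^\sigma_1|\le CR$ almost surely.

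Let $\Xi=r_0+\sqrt\varepsilon\,(|G|+\sum_\sigma\sup_t|\beta^\sigma_t|)$. The event $\{\Xi<R/4\}$ has probability at least $1-C\exp(-R^2/C)$. As long as $|X^\sigma_t-\sigma Rt\bar\theta|<R/4$, we have $\zeta=1$ and the readout vanishes. During that time, (23) gives $|X^\sigma_t-\sigma Rt\bar\theta|\le r_0+\sqrt\varepsilon|\beta^\sigma_t|$. By continuity, on $\{\Xi<R/4\}$ we therefore have, for all $t$,
$$|X^\sigma_t-\sigma Rt\bar\theta|\le\Xi,\qquad|Z^\sigma_t+\sigma R(1-t)\bar\theta|\le\Xi. \tag{24}$$
The first bound gives property 3 for large $R$.

**The launch does not affect the regression.** Under (24), $\sigma Z^\sigma_t\cdot\mathbf e/R-t\le-3/4$, so the launch vanishes at $Z^\sigma_t$. It is therefore non-zero there with probability at most $C\exp(-R^2/C)$.

Near $t=1$ we use the bound
$$|Z^\sigma_t|\le CR(1-t)+r_0+\sqrt{\varepsilon(1-t)}\,|G|.$$
When $1-t$ is below a small constant, a non-zero launch forces $|G|\ge R/(C\sqrt{1-t})$. Combining the two ranges of $t$, the probability is at most $C\exp(-R^2/(C(1-t)))$ for all $t$.

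We have $|U^\sigma_t-v^{\star,\sigma}_t(Z^\sigma_t)|\le2r_0/(1-t)$. The terms of $\mathbf F(\theta,\bar\theta)$ involving the launch are thus bounded by
$$C(1+|\theta|)\int_0^1\frac{R^2}{(1-t)^2}\exp\Big(-\frac{R^2}{C(1-t)}\Big)dt,$$
and this integral tends to zero as $R\to\infty$.

**The readout.** Put $\xi_t=-Z^+_t/(R(1-t))$. The remaining part of $\mathbf F(\theta,\bar\theta)$ is
$$\int_{1/4}^{3/4}\mathbb E\Big[w_t(\xi_t)\Big(\frac{\hat\xi_t\cdot\big(X^-_0-D^{\star,+}_t(Z^+_t)\big)}{1-t}-w_t(\xi_t)\cdot\theta\Big)\Big]dt. \tag{25}$$
By (24), $\xi_t\to\bar\theta$ in probability, uniformly in $t\in[1/4,3/4]$ and $\bar\theta\in K$.

The vector $D^{\star,+}_t(-R(1-t)\xi)$ is the mean of the probability measure proportional to
$$\exp\Big(f_1(z)-\frac{|z|^2}{2\varepsilon(1-t)}-\frac R\varepsilon\,\xi\cdot z\Big)\pi_1(dz).$$
The first two terms in the exponent are bounded. By compactness, balls of a fixed radius centred in the support have $\pi_1$-mass bounded below. Hence $\hat\xi\cdot D^{\star,+}_t$ converges to $\min_{z\in\operatorname{supp}\pi_1}\hat\xi\cdot z$, uniformly over $\xi\in K'$ and $t\in[1/4,3/4]$.

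Since $X_0^-\sim\pi_1$, (22) shows that the coefficients of the affine map (25) converge, uniformly in $\bar\theta$, to those of $\theta\mapsto cT(\bar\theta)-c\theta$. This proves property 2. ∎

## D Local stability

### D.1 Proof of Proposition 4.1

We treat the forward term of $F$, since the backward term is symmetric. All expectations are under $\mathbb P^\star$.

By Girsanov's theorem, $\mathbb P^-$ has density $M_1$, where
$$dM_t=\varepsilon^{-1/2}M_t\,h^-_t\cdot dW^-_t,\qquad M_0=1.$$
The forward model is therefore trained on paths with density $\mathsf CM_1$. The Itô isometry and the monotonicity of $t\mapsto\mathbb E(M_t-1)^2$ give
$$\|M_1-1-\varepsilon^{-1/2}I^-(h)\|_2\le r\|M_1-1\|_2.$$
Since $r\le1/2$, the triangle inequality yields
$$\|M_1-1\|_2\le2\varepsilon^{-1/2}\|h^-\|,\qquad\|M_1-1-\varepsilon^{-1/2}I^-(h)\|_2\le2r\varepsilon^{-1/2}\|h^-\|. \tag{26}$$

Given its endpoints, $X$ solves $dX_t=U_t\,dt+\sqrt\varepsilon\,d\tilde B_t$, where $U_t=(X_1-X_t)/(1-t)$ and $\tilde B$ is a Brownian motion. We also have $dX_t=v^{\star,+}_t\,dt+\sqrt\varepsilon\,dW^+_t$. Integrating $\phi^+$ against both expressions and conditioning on the endpoints gives
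$$\mathsf C\int_0^1\phi^+_t\cdot(U_t-v^{\star,+}_t)\,dt=\sqrt\varepsilon\,\mathsf CI^+(\phi).$$
These time integrals converge absolutely in $\mathrm L^2$, because $\|U_t\|_2\le C(1-t)^{-1/2}$.

Since $I^+(\phi)$ is centred, the forward term of $F(v^\star+h;\phi)$ equals
$$\sqrt\varepsilon\,\mathbb E\big[(M_1-1)\,\mathsf CI^+(\phi)\big]-\mathbb E\Big[\mathsf CM_1\int_0^1\phi^+_t\cdot h^+_t\,dt\Big].$$
Replace $M_1-1$ by $\varepsilon^{-1/2}I^-(h)$ in the first term, and $\mathsf CM_1$ by $1$ in the second. The result is the $\sigma=+$ term of $-\mathcal H(h,\phi)$.

We have $\|\int\phi^+\cdot h^+dt\|_2\le r\sqrt\varepsilon\|\phi^+\|$. By (26), each replacement therefore costs at most $2r\|h^-\|\|\phi^+\|$. Adding the two directions and applying the Cauchy–Schwarz inequality concludes the proof. ∎

### D.2 Proof of Proposition 4.2

Let $Y=X_{1/2}$. Denote by $P_1,P_2,P_3$ the conditional expectations given $(X_0,Y)$, $(Y,X_1)$ and $Y$, respectively. Let $\mathcal S$ be the space of sums $k_1(X_0,Y)+k_2(Y,X_1)$ with square-integrable terms. By the Markov property, $\mathcal S$ is closed, with orthogonal projection $P_1+P_2-P_3$. Splitting the stochastic integral at time $1/2$ shows that
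$$\mathbb E[I^\sigma\mid X_0,Y,X_1]\in\mathcal S. \tag{27}$$

Let $\mathcal A\subset\mathcal S$ be the closure of $\mathrm L^2(\pi_0)+\mathrm L^2(\pi_1)$ in $\mathrm L^2(\Pi^\star)$. Its orthogonal complement $\mathcal A^\perp$ in that space consists of the functions with zero conditional mean given either endpoint.

**Step 1: $\mathcal A^\perp\cap\mathcal S=\{0\}$.** Let $k$ lie in this intersection. The law of $(X_0,Y,X_1)$ is equivalent to $\pi_0\otimes\mathrm{Leb}\otimes\pi_1$. Fixing a typical value of $Y$ therefore gives $k=f(X_0)+g(X_1)$, with $f,g$ measurable.

Let $f_n,g_n$ be their truncations to $[-n,n]$. Then $\mathbb E[k(f_n+g_n)]=0$. The integrand is non-negative and converges to $k^2$, so Fatou's lemma gives $k=0$.

**Step 2: positivity.** If $\mathcal H(h,h)=0$, then (4) shows that $I^+=I^-$ is a function $k$ of the endpoints. Since $\mathbb E[I^+\mid X_0]=\mathbb E[I^-\mid X_1]=0$, we have $k\in\mathcal A^\perp$. By (27), $k\in\mathcal S$. Hence $k=0$ and $\|h\|=0$.

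**Step 3: a criterion for a gap.** Let $Q$ map a centred function $g(X_1)$ to $\mathbb E[g(X_1)\mid X_0]$. Suppose that, for some $m>0$,
$$\rho:=\|Q\|_{\mathrm{op}}<1,\qquad\operatorname{dist}(k,\mathcal S)^2\ge m\|k\|_2^2\quad\text{for all }k\in\mathcal A^\perp. \tag{28}$$
Write $\mathsf CI^\sigma=\ell^\sigma+k^\sigma$, with $\ell^\sigma\in\mathcal A$ and $k^\sigma\in\mathcal A^\perp$. By (27) and (28), $\|I^\sigma-\mathsf CI^\sigma\|_2^2\ge m\|k^\sigma\|_2^2$. Thus
$$\|h^\sigma\|^2\ge\|\ell^\sigma\|_2^2+(1+m)\|k^\sigma\|_2^2.$$

Since $\rho<1$, the sum defining $\mathcal A$ is already closed. We have $\mathbb E[\ell^+\mid X_0]=\mathbb E[\ell^-\mid X_1]=0$, so $\ell^+=g-Qg$ and $\ell^-=f-Q^*f$ for centred $f(X_0)$ and $g(X_1)$. Put $\tilde g=(\mathrm{Id}-Q^*Q)^{1/2}g$ and $\tilde f=(\mathrm{Id}-QQ^*)^{1/2}f$. Direct expansion gives
$$\|\ell^+\|_2=\|\tilde g\|_2,\qquad\|\ell^-\|_2=\|\tilde f\|_2,\qquad\mathbb E[\ell^+\ell^-]=-\langle Q\tilde g,\tilde f\rangle.$$
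Consequently,
$$2\,\mathbb E[\mathsf CI^+\mathsf CI^-]\le\sum_\sigma\big(\rho\|\ell^\sigma\|_2^2+\|k^\sigma\|_2^2\big)\le\max\Big(\rho,\frac1{1+m}\Big)\|h\|^2.$$
So (28) gives the gap $\gamma=\min(1-\rho,\ m/(1+m))$.

**Step 4: bounded marginals.** Here $\Pi^\star\ge m'\,\pi_0\otimes\pi_1$ for some $m'>0$, so $\rho\le1-m'$. The conditional laws $\mathcal N((x+y)/2,\varepsilon\,\mathrm{Id}/4)$ of $Y$ all dominate $m\nu$, for some $m>0$ and some probability measure $\nu$. For $k\in\mathcal A^\perp$, we obtain
$$\mathbb E|k-k_1-k_2|^2\ge m\int\|k-k_1(\cdot,z)-k_2(z,\cdot)\|^2_{\mathrm L^2(\Pi^\star)}\,\nu(dz)\ge m\|k\|_2^2.$$
This proves (28).

**Step 5: Gaussian marginals.** The vector $(X_0,Y,X_1)$ is a non-degenerate Gaussian. A product of conditional expectations acts on the $n$th Wiener chaos as the $n$th symmetric tensor power of the corresponding product of orthogonal projections (Janson, 1997, Chapter 4). In finite dimension, a product of orthogonal projections has norm less than one when their ranges have trivial intersection.

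Put $T_i=\mathsf CP_i\mathsf C$. These facts have three consequences.

- We have $\rho<1$.
- The operators $T_3$, $T_1T_2$ and $T_2T_1$ are compact.
- The operator $T_1$ preserves the orthogonal complement of $\mathrm L^2(\pi_0)$ and has norm less than one there. Indeed, on the first chaos it is a positive contraction whose fixed space is spanned by the centred coordinates of $X_0$. The same holds for $T_2$ and $\mathrm L^2(\pi_1)$.

Suppose that (28) fails. Then there are unit vectors $k_n\in\mathcal A^\perp$ with $(\mathrm{Id}-P_1-P_2+P_3)k_n\to0$. By Step 1, they converge weakly to zero. Applying $\mathsf C$ and using compactness gives
$$k_n-T_1k_n-T_2k_n\to0.$$
Applying $T_1$ gives $(\mathrm{Id}-T_1)T_1k_n\to0$, and hence $T_1k_n\to0$. Likewise $T_2k_n\to0$. Thus $k_n\to0$, a contradiction. ∎

### D.3 Proof of Theorem 4.3

**(a)** Proposition 4.1 and Taylor's formula give
$$\mathbf F(\theta,\theta)=-H(\theta-\theta^\star)+O(|\theta-\theta^\star|^2),\qquad H_{ij}=\mathcal H(\partial_iv_{\theta^\star},\partial_jv_{\theta^\star}).$$
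By Proposition 4.2, $H$ is symmetric positive definite. For $\alpha\le1/\|H\|_{\mathrm{op}}$, each step in a small ball around $\theta^\star$ multiplies the distance to $\theta^\star$ by at most $1-\alpha\lambda_{\min}(H)/2$.

**(b)** Let $h=v_\theta-v^\star$ satisfy $\|h\|_\infty\le\gamma\sqrt\varepsilon/8$. Propositions 4.1 and 4.2 give
$$F(v_\theta;h)\le-\tfrac\gamma2\|h\|^2,\qquad|F(v_\theta;\phi)|\le3\|h\|\|\phi\|. \tag{29}$$
Since $\|\mathrm D_\theta v\,u\|^2\le2\kappa^2|u|^2$, the second bound gives $|\mathbf F(\theta,\theta)|^2\le18\kappa^2\|h\|^2$. By linearity, $\langle\mathbf F(\theta,\theta),\theta-\theta^\star\rangle=F(v_\theta;h)$. Therefore
$$|\theta_{n+1}-\theta^\star|^2\le|\theta_n-\theta^\star|^2-(\alpha\gamma-18\alpha^2\kappa^2)\|h_n\|^2\le|\theta_n-\theta^\star|^2-\alpha\gamma\varepsilon\,\mathcal K(\theta_n).$$
The distance to $\theta^\star$ does not increase, so the condition on $\|h_n\|_\infty$ persists. Summing over $n$ proves the claim.

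**(c)** Put $h^\circ=v_{\theta^\circ}-v^\star$. By (29) and Young's inequality,
$$\langle\mathbf F(\theta,\theta),\theta-\theta^\circ\rangle=F(v_\theta;h-h^\circ)\le-\tfrac{3\gamma}8\|h\|^2+\tfrac{18}\gamma\|h^\circ\|^2.$$
Projection onto $\Theta$ does not increase the distance to $\theta^\circ$. Hence
$$\mathbb E|\theta_{n+1}-\theta^\circ|^2\le\mathbb E|\theta_n-\theta^\circ|^2-\tfrac{\alpha\gamma}4\,\mathbb E\|h_n\|^2+\tfrac{36\alpha}\gamma\|h^\circ\|^2+\alpha^2s^2.$$
Summing over $n<N$ and dividing by $\alpha\gamma\varepsilon N/2$ concludes the proof. ∎
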